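# Distribution of trials among global optimization problems solved simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract** In the method of Barkalov and Strongin, several global optimization problems compete for one budget of trials. We ask what share of the budget each problem receives. We consider objective functions with Hölder continuous gradients and interior global minimizers, in any dimension and for any fixed number of processors, and assume that the method converges to the minimizers. The number of trials in each problem is then asymptotically between one and two times an explicit integral. For nondegenerate minima whose preimage is unique and is not a trial point, we find the exact asymptotics and all limit points of the shares. Under the standard sufficient condition for convergence, the shares of nondegenerate problems generically have no limit. An arbitrarily small change in the rule for placing trials removes the oscillation and gives explicit limiting shares.

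**Keywords** global optimization · Peano curves · uniform convergence · allocation of trials · renewal theory

## 1 Introduction

Consider a series of $q$ problems

$$\varphi_j^*=\min\{\varphi_j(y):y\in D\},\quad 1\le j\le q,\qquad D=[-1/2,1/2]^N. \tag{1}$$

Throughout the paper, $\varphi_j\in C^{1,\beta}(D)$ for a fixed $\beta\in(0,1)$, and all global minimizers are interior points of $D$.

Barkalov and Strongin [1] solve such a series by one run of the Global Search Algorithm [2]. They normalize the characteristics of the search intervals so that intervals of different problems can be compared, and they make trials wherever the characteristics are largest. This keeps the accuracy comparable in all the problems. The method was extended to constrained problems in [3]. The user assigns no budget to any problem, so it is natural to ask what budgets the method assigns. Let $k_j(t)$ be the number of trials made in problem $j$ before iteration $t$. Do the *shares* $k_j(t)/\sum_i k_i(t)$ converge, and to what?

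Known estimates of the cost of Lipschitz optimization do not settle this. Bounds on the density of trials are given in [2]. Hansen, Jaumard and Lu [4] bounded the cost of Piyavskii's algorithm by an integral. Bachoc, Cesari and Gerchinovitz [5] showed that the integral $\int_D(\varepsilon+\varphi-\varphi^*)^{-N}dy$ governs certified optimization in every dimension; see [6] for recent refinements. The determinant of the Hessian is also familiar from estimates of the cluster effect [7]. For exact function values these estimates leave a multiplicative gap, whereas a share depends on the leading constant. We know of no earlier asymptotic equality for the number of trials of the Global Search Algorithm on smooth multidimensional problems.

The aim of this paper is to obtain such equalities. For runs that converge to the global minimizers, we prove the following.

- If a problem has a unique nondegenerate minimizer, with a single preimage that is not a trial point, its number of trials is asymptotic to an explicit integral times an explicit log-periodic function. The phase of this function depends on the problem.
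- The shares of such problems converge exactly when their phases agree. On open sets of series satisfying the standard sufficient condition for convergence, the shares of nondegenerate problems generically diverge.
- After an arbitrarily small displacement of the trial points, the periodic factor is replaced by a constant, whatever the sets of minimizers are. The shares then converge for nondegenerate problems and for analytic problems.

The contrast between equal and unequal splitting is classical for Kakutani's partitions [8] and for digital trees [9], and we take the renewal theorem from that setting. Here, however, the splitting ratios and the priorities depend on the functions and on the history of the search.

Section 2 describes the algorithm. Section 3 reduces the question to counting intervals in a tree. Section 4 treats the original algorithm, and Section 5 its modification. Section 6 gives examples, and Section 7 contains the conclusions.

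## 2 Global search algorithm for a series of problems

Let $y:[0,1]\to D$ be the Hilbert-type Peano curve of [2], with $y(x)=x-1/2$ for $N=1$. We use the exact curve, not a finite approximation. It is Hölder continuous with exponent $1/N$, preserves Lebesgue measure, and starts at a vertex of $D$. Almost every $x$ is the only preimage of $y(x)$. Put

$$f_j(x)=\varphi_j(y(x))-\varphi_j^*,\qquad X_j=\{x:f_j(x)=0\}.$$

The index $j$ is omitted when one problem is considered. The rules below use only differences of values, so they do not require $\varphi_j^*$.

For $I=[a,b]$, let $|I|=b-a$ and $\Delta(I)=|I|^{1/N}$, and call $d(I)=|f(b)-f(a)|/\Delta(I)$ the *slope* of $I$. Fix a number of processors $p\ge1$ and parameters $r>1$ and $0<\alpha\le1/2$. Each problem starts with trials at $0$ and $1$. Its trial points divide $[0,1]$ into *current* intervals. An iteration has four steps.

1. In each problem compute
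$$\mu=\max\{d(I): I\text{ is current}\}, \tag{2}$$
and replace $\mu=0$ by $\mu=1$.

2. With $\hat f$ the least value found in that problem, give each current interval the characteristic
$$R(I)=\Delta(I)+\frac{(f(b)-f(a))^2}{(r\mu)^2\Delta(I)}-\frac{2(f(a)+f(b)-2\hat f)}{r\mu}. \tag{3}$$

3. Among the current intervals of all problems, select the $p$ with the largest characteristics, or all of them if there are fewer. Break ties by the number of the problem and then from left to right.

4. Split each selected interval by a trial at
$$a+\alpha(b-a)\left[1-\frac{\operatorname{sign}(f(b)-f(a))}{r}\left(\frac{d(I)}{\mu}\right)^N\right]. \tag{4}$$

The rules of [1] correspond to $\alpha=1/2$.

Put $\gamma=\alpha(1-1/r)$. Each child of a split interval has between $\gamma$ and $1-\gamma$ times its length. Formula (3) can be written as

$$R=Q+\rho,\qquad Q(I)=\Delta(I)\left(1-\frac{d(I)}{r\mu}\right)^2-\frac{4\min\{f(a),f(b)\}}{r\mu},\qquad \rho=\frac{4\hat f}{r\mu}. \tag{5}$$

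Thus $Q\le R\le\Delta$, and $R\ge(1-1/r)^2\Delta$ for an interval adjacent to a best point.

Call the largest characteristic at iteration $t$ the *level* $\eta_t$. It is positive, and an interval with $\Delta\ge\eta_t$ is split at that iteration. Hence the number of iterations with $\eta_t\ge\varepsilon$ is bounded in terms of $\varepsilon,q,N,\gamma$ only. In particular, $\eta_t\to0$.

Below, $C$ denotes positive constants that do not depend on the iteration or the interval.

**Lemma 1 (on small slopes)** Let $\sigma=\beta/(1+\beta)$. For every interval $I\subset[0,1]$,

$$\operatorname{osc}_I f\le C\Delta(I)\big(\Delta(I)+\min_I f\big)^\sigma . \tag{6}$$

The constant is locally uniform with respect to $\varphi$ in the $C^{1,\beta}$ norm.

*Proof.* We use the usual proof of Glaeser's inequality. If $e=\varphi(y)-\varphi^*$ is small, then $y$ is bounded away from $\partial D$. A step of length $e^{1/(1+\beta)}$ against the gradient gives
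$$0\le e-e^{1/(1+\beta)}\|\nabla\varphi(y)\|+Ce.$$
So $\|\nabla\varphi\|\le C(\varphi-\varphi^*)^\sigma$, and with a larger $C$ this holds throughout $D$. A segment joining two points of $y(I)$ has length at most $C\Delta(I)$, and on it $\varphi-\varphi^*\le\min_If+C\Delta(I)$. Integration along the segment gives (6). ∎

The next lemma shows that the parallel algorithm does not run out of useful intervals.

**Lemma 2 (on the selected intervals)** Suppose that in some problem $\mu\ge\mu_0>0$ from iteration $t_0$ on. There is $\varepsilon_0>0$ such that, once a current interval with $\Delta\le\varepsilon_0$ meets $X$, every interval selected in this problem has $Q>0$. The number $\varepsilon_0$ depends only on $\mu_0$, $t_0$, the constant in (6), $N$, $\beta$ and the parameters of the algorithm.

*Proof.* Let $A_p$ be a current interval with $\Delta\le\varepsilon_0$ that meets $X$, and let $A_0\supset\dots\supset A_{p-1}$ be its nearest ancestors. For small $\varepsilon_0$ they exist and were created after $t_0$. Put $\kappa=\gamma^{(p+1)/N}$. By (5) and (6), if $\varepsilon_0$ is small, then at every iteration after $t_0$
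$$Q(I)\ge\tfrac78\Delta(I)-\tfrac14\kappa\Delta(A_p)\qquad\text{for all }I\subset A_0 .$$
In particular, $Q(A_i)>\Delta(A_p)/2$ for all $i$.

Since $Q\le\Delta$, a subinterval of $A_0$ with $\Delta\le\Delta(A_p)/2$ can have been selected only together with one of $A_0,\dots,A_{p-1}$. There were only $p$ such iterations. Every current subinterval of $A_0$ therefore has $\Delta\ge\kappa\Delta(A_p)/2$, and so has $Q>0$. There are at least $p+1$ such subintervals, and they outrank every interval of this problem with $Q\le0$. ∎

We say that the series is *solved* if, for each $j$, the set of limit points of the trials in problem $j$ is $X_j$. The classical sufficient condition of [2] applies to the joint algorithm as well.

**Lemma 3 (sufficient convergence condition)** Let $H_j$ be the Hölder constant of $f_j$ for the exponent $1/N$. Suppose that for some $c_0>1$ and $t_0$,

$$r\mu_j\ge c_0\,2^{2-1/N}H_j\qquad\text{for all } j \text{ and all iterations } t\ge t_0. \tag{7}$$

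Then the series is solved, and from some iteration $t_1$ on only intervals with $Q>0$ are split. For fixed $c_0$ and $t_0$, the number $t_1$ is locally uniform with respect to the series.

*Proof.* If $[a,b]$ meets $X$, then $f(a)+f(b)\le2^{1-1/N}H\Delta$, so $R\ge(1-1/c_0)\Delta$. The current intervals meeting $X$ thus have $\Delta\le\eta_t/(1-1/c_0)$. Hence every point of $X$ is a limit point, and Lemma 2 applies after a locally bounded number of iterations. Since $\mu\le\max\{H,1\}$, an interval with $Q>0$ has $\min_If\le C\Delta(I)$. This excludes other limit points. ∎

## 3 Reduction to counting intervals

From now on the series is assumed to be solved. An interval is *generated* if it is current at some iteration, and *terminal* if it is generated and never split. For $N>1$ the quantity (2) can decrease, so its convergence needs a proof.

**Lemma 4 (on stabilization)** In each problem, no terminal interval meets $X$. For every $\varepsilon>0$, only finitely many generated intervals have $\Delta(I)+\max_If>\varepsilon$. The value $\mu$ is eventually constant.

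*Proof.* A point of $X$ is a limit point, so it is not interior to a terminal interval. If it were an endpoint, that interval would always have $R\ge(1-1/r)^2\Delta$, contrary to $\eta_t\to0$.

Only finitely many generated intervals exceed a given length, and only finitely many trial values exceed a given positive number. Each trial creates two intervals and is an endpoint of both. This proves the second assertion. By (6), only finitely many generated intervals have slope above a given positive number.

The trial points to the left of $\min X$ can be arranged in an increasing sequence converging to $\min X$. Their values go from $f(0)>0$ to $0$, so some terminal interval has positive slope. The largest slope of a terminal interval therefore exists and is positive. The finitely many intervals of greater slope are eventually split. ∎

Henceforth $\mu_j$ denotes the final value, unless an iteration is specified. Put $g_j=4f_j/(r\mu_j)$.

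The generated intervals of problem $j$ form a binary tree with root $[0,1]$. Continue it below each terminal interval by splitting in the exact ratio $\alpha:(1-\alpha)$, and call the infinite tree $T_j$. By (4) and (6), the left child $I'$ of any $I\in T$ satisfies

$$\big|\,|I'|/|I|-\alpha\,\big|\le C\big(\Delta(I)+\min_Ig\big)^\sigma . \tag{8}$$

For $\eta>0$ write $s(x)=\eta+g(x)$, and define

$$J_j(\eta)=\int_0^1\frac{dx}{s(x)^N}=\int_D\left(\eta+\frac{4(\varphi_j(y)-\varphi_j^*)}{r\mu_j}\right)^{-N}dy, \tag{9}$$

$$\Psi_x(v)=\sum_{I\in T,\ x\in I,\ |I|>v}\frac1{|I|},\qquad M_j(\eta,c)=\int_0^1\Psi_x\big(c\,s(x)^N\big)\,dx .$$

The countably many endpoints are ignored in the integrals. Thus $M$ counts each $I\in T$ with a weight equal to the fraction of its points at which $|I|>c\,s^N$.

Summing a geometric series gives $\Psi_x(v)\le1/(\gamma v)$. So, for fixed $\delta>0$, the set $\{s>\delta\}$ contributes $O(1)$ to both $J$ and $M$. On the other hand, integration over a ball of radius of order $\eta^{1/(1+\beta)}$ around a minimizer gives $J(\eta)\ge\eta^{-N\sigma}/C$. Errors of order $\ln(1/\eta)$ are therefore negligible.

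**Lemma 5 (on the number of trials)** For every $\varepsilon\in(0,1)$ and every $j$, as $t\to\infty$,

$$M_j(\eta_t,1+\varepsilon)-O(1)\le k_j(t)\le M_j(\eta_t,1-\varepsilon)+O\big(\ln(1/\eta_t)\big). \tag{10}$$

*Proof.* Take $\omega\in(0,1/4)$ small in terms of $\varepsilon,\gamma,N$. By Lemmas 1 and 4, there are $t_2$ and $\delta>0$ with the following properties. From iteration $t_2$ on, all the $\mu_i$ are constant. Also, from then on, every current interval that meets $\{g\le\delta\}$ or is not terminal satisfies $\operatorname{osc}_Ig\le\omega\Delta(I)$. For such an interval, (5) gives

$$|Q(I)-\Delta(I)+g(x)|\le2\omega\Delta(I),\qquad x\in I. \tag{11}$$

In any problem, a current interval $A$ meeting $X$ then satisfies

$$\rho\le\omega\Delta(A)\le2\omega R(A). \tag{12}$$

Fix $t\ge t_2$ and put $\eta=\eta_t$. If $g(x)\le\delta$, then by (11) the current interval containing $x$ has $(1-2\omega)\Delta\le s(x)$. So all intervals counted in $\Psi_x((1+\varepsilon)s(x)^N)$ have already been split. Integration gives the lower bound.

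For the upper bound we use the path-counting argument familiar from parallel branch and bound (see, e.g., [10]). Let $I^*$, in whichever problem, be an interval selected at iteration $t$ with $R(I^*)=\eta$. By (12), $Q(I^*)\ge(1-2\omega)\eta$. By (11), each ancestor of $I^*$ that is current at some iteration $\tau\ge t_2$ has $Q\ge Q(I^*)$.

Fix $x^*\in X_j$. Call an iteration $\tau\in[t_2,t)$ *exceptional* if it splits an ancestor of $I^*$, or an interval of problem $j$ that contains $x^*$ and has $\Delta>\eta$. Since $\Delta(I^*)\ge\eta$, there are $O(\ln(1/\eta))$ exceptional iterations, and each makes at most $p$ trials.

Let an interval $I$ of problem $j$ be split at any other iteration in $[t_2,t)$. At that iteration $I^*$ or one of its ancestors is current and is not selected, so $R(I)\ge(1-2\omega)\eta$. Let $A$ be a current interval containing $x^*$. Either $\Delta(A)\le\eta$, or $A$ is not selected and $R(A)\le R(I)$. In both cases (12) gives $\rho\le2\omega R(I)$. Hence $Q(I)\ge(1-2\omega)^2\eta$, and (11) yields
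$$(1+2\omega)\Delta(I)\ge(1-2\omega)^2s(x)\qquad\text{for all }x\in I.$$
Thus $I$ has weight $1$ in $M_j(\eta,1-\varepsilon)$. ∎

**Remark 1.** By (11), in all problems at once, the current intervals containing minimizers have $\Delta\le(1+o(1))\eta_t$. The level is therefore a common bound on the accuracy, for every $\alpha$ and $p$.

Let $W_j(u)$ be the measure of $\{g_j<u\}$. We say that the problem has *index* $\lambda>0$ if $W(\eta u)/W(\eta)\to u^\lambda$ as $\eta\to0$ for each $u>0$. Then $\lambda\le N/(1+\beta)<N$. The convergence is uniform for bounded $u$, by monotonicity. For any $\lambda'\in(\lambda,N)$ and small $\eta$, Potter's bound [11, Theorem 1.5.6] and the boundedness of $W$ give $W(\eta u)/W(\eta)\le Cu^{\lambda'}$ for all $u\ge1$. By dominated convergence,

$$J(\eta)=N\int_0^\infty\frac{W(u)\,du}{(\eta+u)^{N+1}}\sim N\,\mathrm B(\lambda+1,N-\lambda)\,\eta^{-N}W(\eta), \tag{13}$$

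where $\mathrm B$ is the beta function.

Call problem $j$ *nondegenerate* if $\varphi_j\in C^2(D)$ has a unique global minimizer $y_j^*$, with positive definite Hessian. Its small sublevel sets are asymptotically ellipsoids. So its index is $N/2$, and (13) becomes

$$J_j(\eta)\sim\frac{\Gamma(N/2)}{\Gamma(N)}\left(\frac{\pi r}{2\eta}\right)^{N/2}w_j,\qquad w_j=\frac{\mu_j^{N/2}}{\sqrt{\det\nabla^2\varphi_j(y_j^*)}} . \tag{14}$$

## 4 Conditions for convergence of the shares

In this section $\alpha=1/2$. Let $[0,1]=I_0\supset I_1\supset\cdots$ be a branch of $T$ shrinking to a point $x$. If $m<n$ and $\Delta(I_{n-1})\ge g(x)/2$, then (8) gives

$$\left|\ln\frac{2^n|I_n|}{2^m|I_m|}\right|\le C\sum_{i=m}^{n-1}\Delta(I_i)^\sigma\le C(1-\gamma)^{m\sigma/N}. \tag{15}$$

For $x\in X$ the limit $\theta=\lim 2^n|I_n|$ therefore exists and is positive. We call it a *phase* of the problem. A problem has a single phase if $X$ consists of one point and this point is not a trial point.

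For $0<\lambda<N$ define

$$F_\lambda(u)=\frac1{N\,\mathrm B(\lambda+1,N-\lambda)}\sum_{n\in\mathbb Z}\frac{\big((2^nu)^{1/N}-1\big)_+^\lambda}{2^nu},\qquad u>0.$$

This function is positive and continuous, and $F_\lambda(2u)=F_\lambda(u)$. Unfolding the sum and substituting $u=(1+z)^N$ gives its Fourier coefficients:

$$\int_1^2F_\lambda(u)\,u^{-\mathrm i\xi}\,\frac{du}u=\frac{\mathrm B(\lambda+1,N-\lambda+\mathrm iN\xi)}{\mathrm B(\lambda+1,N-\lambda)}\ne0,\qquad \xi\in\frac{2\pi}{\ln2}\mathbb Z. \tag{16}$$

In particular, its mean with respect to $\ln u$ is $1/\ln2$.

**Theorem 1 (on the cost of a problem)** Let $\alpha=1/2$ and let the series be solved. Then the following hold as $t\to\infty$.

1. For every problem, $1-o(1)\le k_j(t)/J_j(\eta_t)\le2+o(1)$.
2. If problem $j$ has index $\lambda$ and all its phases lie in $[\theta,\theta']$, then
$$\frac{\theta}{\theta'}F_\lambda(\theta\eta_t^{-N})-o(1)\le\frac{k_j(t)}{J_j(\eta_t)}\le\frac{\theta'}{\theta}F_\lambda(\theta'\eta_t^{-N})+o(1).$$
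In particular, if it has a single phase $\theta_j$, then
$$k_j(t)\sim J_j(\eta_t)\,F_\lambda(\theta_j\eta_t^{-N}). \tag{17}$$

*Proof.* Let $G_\theta(v)$ be the sum of $2^n/\theta$ over all $n\in\mathbb Z$ with $\theta2^{-n}>v$. Then $1\le vG_\theta(v)\le2$ and $G_\theta(cv)=c^{-1}G_{\theta/c}(v)$.

Fix $\varepsilon\in(0,1/2)$, and choose $m$ so that the right side of (15) is at most $\varepsilon$. Choose $\delta$ so small that every interval of depth $m$ meeting $\{g\le\delta\}$ meets $X$, and that all intervals of depth $m$ are longer than $2\delta^N$.

Let $s(x)\le\delta$ and $v=(1\pm\varepsilon)s(x)^N$, and let $(I_n)$ be the branch of $x$. Let $\vartheta$ be the phase of some branch that passes through $I_m$ and shrinks to a point of $X$. By (15),
$$e^{-2\varepsilon}\vartheta\le2^n|I_n|\le e^{2\varepsilon}\vartheta$$
for all $n$ from $m$ up to and including the first $n$ with $|I_n|\le v$. Comparing terms, we obtain, for any $0<\theta_-\le e^{-2\varepsilon}\vartheta$ and $\theta_+\ge e^{2\varepsilon}\vartheta$,

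$$\frac{\theta_-}{\theta_+}G_{\theta_-}(v)-O(1)\le\Psi_x(v)\le\frac{\theta_+}{\theta_-}G_{\theta_+}(v)+O(1). \tag{18}$$

The $O(1)$ terms account for $n<m$.

For the first assertion, take $\theta_\pm=e^{\pm2\varepsilon}\vartheta$, integrate (18), apply Lemma 5 and let $\varepsilon\to0$.

For the second assertion, take $\theta_-=e^{-2\varepsilon}\theta$ and $\theta_+=e^{2\varepsilon}\theta'$. For any fixed $\theta>0$,
$$\int_0^1G_\theta(s^N)\,dx=\sum_{n\in\mathbb Z}\frac{2^n}{\theta}\,W\big((\theta2^{-n})^{1/N}-\eta\big)\sim J(\eta)F_\lambda(\theta\eta^{-N}).$$
To verify the last relation, divide the sum by $\eta^{-N}W(\eta)$ and shift $n$ so as to replace $\theta\eta^{-N}$ by a number in $[1,2]$. Each term converges uniformly, Potter's bound controls the tail, and (13) gives the normalization. Now apply Lemma 5 and let $\varepsilon\to0$, using the uniform continuity of $F_\lambda$ in $\ln u$. ∎

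Write $F=F_{N/2}$.

**Theorem 2 (on the limit points of the shares)** Let $\alpha=1/2$.

1. Suppose that the series is solved and that each problem is nondegenerate and has a single phase $\theta_j$. Then the limit points of the vector of shares are exactly the vectors
$$\left(\frac{w_jF(\theta_ju)}{\sum_iw_iF(\theta_iu)}\right)_{1\le j\le q},\qquad1\le u\le2.$$
The shares converge if and only if every $\theta_i/\theta_j$ is an integer power of $2$.
2. Let $\theta_1,\theta_2>0$, with $\theta_1/\theta_2$ not an integer power of $2$. There is $\varepsilon>0$ with the following property. If problems $1$ and $2$ of a solved series are nondegenerate, and all phases of problem $j$ lie in $[e^{-\varepsilon}\theta_j,e^\varepsilon\theta_j]$ for $j=1,2$, then $k_1(t)/k_2(t)$ has no limit.

*Proof.* Suppose that $F(\theta_1u)/F(\theta_2u)$ is constant. By (16) with $\xi=0$, the constant is $1$. By (16) with $\xi=2\pi/\ln2$, we get $(\theta_1/\theta_2)^{\mathrm i\xi}=1$. So the ratio is constant exactly when $\theta_1/\theta_2$ is an integer power of $2$.

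It remains to check that the levels do not skip a part of the period. Put $E_\theta(\eta)=\eta^{-N/2}F(\theta\eta^{-N})$. This is a constant multiple of
$$\sum_n2^n\big((\theta2^{-n})^{1/N}-\eta\big)_+^{N/2},$$
so it is strictly decreasing. Also $E_\theta(2^{-1/N}\eta)=\sqrt2E_\theta(\eta)$. Hence, for each $\delta>0$,

$$\inf_{\eta>0}\frac{E_\theta(\eta/(1+\delta))}{E_\theta(\eta)}>1. \tag{19}$$

Let the phases of problem $j$ lie in $[e^{-\varepsilon}\theta_j,e^\varepsilon\theta_j]$. By Theorem 1 and (14), for large $t$ the number $k_j(t)$ equals a fixed multiple of $w_jE_{\theta_j}(\eta_t)$ up to a relative error that can be made arbitrarily small by the choice of $\varepsilon$. This choice does not depend on the series. Moreover, $k_1(t+1)\le k_1(t)+p$ and $k_1(t)\to\infty$. If $\varepsilon$ is small in terms of $\delta$, then (19) forces $\eta_{t+1}\ge\eta_t/(1+\delta)$ for all large $t$. Since $\eta_t\to0$, the levels visit $[z/(1+\delta),z]$ for every sufficiently small $z$.

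In the first assertion $\varepsilon$ and $\delta$ can be taken arbitrarily small. So every $u\in[1,2]$ is a limit point of $\eta_t^{-N}$ modulo powers of $2$, and (17) gives the result.

In the second assertion choose $\delta$, and then $\varepsilon$, small compared with the oscillation of $F(\theta_1u)/F(\theta_2u)$. The sequence $w_2k_1/(w_1k_2)$ then comes close to the maximum of this function infinitely often, and likewise to its minimum. ∎

We next show that agreement of the phases is exceptional. Let $\mathcal S$ be the space of series of $q\ge2$ functions from $C^2(D)$ with interior global minimizers, equipped with the $C^{1,\beta}$ metric. Series of nondegenerate problems are dense in $\mathcal S$, since one can add a small multiple of $\|y-y_j^*\|^2$ to $\varphi_j$.

**Theorem 3 (on generic divergence)** Let $\alpha=1/2$, and let $U\subset\mathcal S$ be an open set on which (7) holds with fixed $c_0$ and $t_0$. Then $U$ has an open dense subset in which, for every series of nondegenerate problems, none of the ratios $k_i(t)/k_j(t)$, $i\ne j$, has a limit.

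*Proof.* There are finitely many pairs $i,j$. So it suffices to find, in any nonempty open $V\subset U$, a nonempty open set on which the phases satisfy the hypothesis of Theorem 2(2).

Shrink $V$ so that the constant in (6), the number $t_1\ge t_0$ of Lemma 3, an upper bound for $\mu$, and a lower bound $\mu_0>0$ for $\mu$ from iteration $t_0$ on are uniform. Then (15) is also uniform for $m\ge t_0$.

*Step 1: the estimates $\mu_j$ can be made to stabilize at a common iteration.* Call a nonempty open subset of $V$ a *$t$-cell* if the first $t$ iterations select the same positions in the binary trees throughout it, and the resulting trial points and estimates $\mu_j$ are continuous on it. Any finite family of continuous functions has constant signs, zero included, on some nonempty open subset of a given nonempty open set. Applying this to the comparisons made by the algorithm shows that $V$ contains a $0$-cell and that every $t$-cell contains a $(t+1)$-cell.

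An interval split from iteration $t_1$ on has $\min_If\le C\Delta(I)$. By (6), there is $n_0$ such that, if its depth exceeds $n_0$, the interval and its children have slopes below $\mu_0$. Such a split does not change $\mu$. Call intervals of depth at most $n_0$ *coarse*. Their number is bounded.

Choose $t\ge t_1$ and a $t$-cell $V'$ so as to maximize the number of coarse intervals split in the first $t$ iterations. Shrink $V'$ so that $Q$ has constant sign for each coarse interval that is current after these iterations.

Suppose one of these signs is positive. On a smaller cell this $Q$ is bounded away from zero. It stays unchanged until the next coarse split, while the level falls below it within a bounded number of iterations. So a further coarse split occurs by a common iteration $t'$. A $t'$-cell inside the smaller cell then contradicts maximality.

Thus all these intervals have $Q\le0$. By Lemma 3 and induction, they are never split. On $V'$, therefore, the $\mu_j$ do not change after the first $t$ iterations and are continuous functions of the series. Every later split point is given by (4) with these values, regardless of the order of selection.

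*Step 2: flat minima.* Take a series in $V'$. For $j=1,2$ choose a minimizer $y_j^*$ and replace $\varphi_j$ by
$$\varphi_j^*+(\varphi_j-\varphi_j^*)\big(1-\chi((y-y_j^*)/\delta)\big).$$
Here $\chi$ is smooth and compactly supported, $0\le\chi\le1$, and $\chi=1$ near $0$. The change has $C^{1,\beta}$ norm $O(\delta^{1-\beta})$, so for small $\delta$ the series stays in $V'$. Now $\varphi_j=\varphi_j^*$ on an open ball $\Omega_j$.

Choose $x_j\in y^{-1}(\Omega_j)$ that is not a trial point and is the only preimage of $y(x_j)$. Almost every point of $y^{-1}(\Omega_j)$ qualifies. Let $\theta_j$ be the phase of its branch.

*Step 3: separating the phases.* If $\theta_1/\theta_2$ is an integer power of $2$, we perturb $\varphi_1$ as follows. Let $(I_n)$ be the branch of $x_1$, and take $n_1>t$ with $y(I_{n_1})\subset\Omega_1$. The images of the endpoints of the $I_n$ differ from $y(x_1)$ and converge to it. So one of them, $z\in\Omega_1$, is neither the image of an endpoint of $I_0,\dots,I_{n_1}$ nor the image of a trial point of the first $t$ iterations.

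Let $\chi_1\ge0$ be a smooth function equal to $1$ near $z$. Take its support inside $\Omega_1$, avoiding $y(x_1)$ and all the other images just mentioned. Fix $m>n_1$ such that $y(I_m)$ misses this support. Add $\zeta\chi_1$ to $\varphi_1$, with $\zeta>0$ small.

The first $t$ iterations, the $\mu_j$, the phase $\theta_2$ and the intervals $I_0,\dots,I_{n_1}$ are unchanged. The intervals of the branch up to depth $m$ keep their positions in the tree, and their endpoints move only slightly. From depth $n_1$ to depth $m$, an endpoint has the value $\zeta$ if its image was $z$ before the perturbation, and the value $0$ otherwise. By (4),
$$|I_{n+1}|=\frac{|I_n|}2+\frac{e_n}{2r}\left(\frac\zeta{\mu_1}\right)^N,\qquad n_1\le n<m,$$
where $e_n=\pm1$ if exactly one endpoint of $I_n$ has the value $\zeta$, and $e_n=0$ otherwise. The first interval with such an endpoint has exactly one, so some $e_n$ is nonzero. From depth $m$ on, the intervals are bisected. The phase therefore changes by
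$$\frac1r\left(\frac\zeta{\mu_1}\right)^N\sum_{n=n_1}^{m-1}e_n2^n.$$
This is nonzero, because distinct powers of $2$ cannot cancel. For small $\zeta$ the ratio of the phases is no longer an integer power of $2$.

*Step 4: an open set.* We now have a series $(\psi_j)\in V'$ and, for $j=1,2$, a generated interval on which $f_j$ vanishes. All branches through it have the same phase $\theta_j$, and $\theta_1/\theta_2$ is not an integer power of $2$. Choose $x_j$ anew inside this interval, as in Step 2, and take $\varepsilon$ from Theorem 2(2).

Take a depth $m'$ below these two intervals for which the bound (15) is less than $\varepsilon/2$. For series near $(\psi_j)$, apply (4) along the positions occupied by the branch of $x_j$. By Step 1, the resulting interval of depth $m'$ contains a fixed open neighbourhood $O_j$ of $x_j$, and its length is within a factor $e^{\varepsilon/2}$ of $2^{-m'}\theta_j$.

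Among these series, those with $X_j\subset O_j$ for $j=1,2$ form an open set. It is nonempty, since it contains the series with $\psi_j$ replaced by $\psi_j+\zeta\|y-y(x_j)\|^2$ for small $\zeta>0$. On this set the two intervals of depth $m'$ are actually generated, because intervals meeting $X_j$ are always split. By (15), all phases of problem $j$ lie in $[e^{-\varepsilon}\theta_j,e^\varepsilon\theta_j]$. ∎

**Remark 2.** Nonempty sets $U$ exist in every dimension for large $r$. The curve satisfies $\|y(x)-y(0)\|\ge x^{1/N}/2$, because for $x>2^{-mN}$ the point $y(x)$ lies in a subcube of side $2^{-m}$ other than the first. Suppose that $\varphi_j(y(0))-\varphi_j(y)\ge c\|y-y(0)\|$ on $D$ with $c>0$. The first interval then gives $\mu_j\ge c/2$ at every iteration, so for large $r$ condition (7) holds on a neighbourhood of the series. An example is $\varphi_j=\|y-y_j^*\|^2$, with $y_j^*$ in the open orthant opposite to $y(0)$.

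## 5 An algorithm with convergent shares

The oscillation arises because rule (4) with $\alpha=1/2$ approaches bisection near a smooth minimum. Now let $\ln\alpha/\ln(1-\alpha)$ be irrational. Every rational $\alpha<1/2$ qualifies, since comparing denominators in $\alpha^m=(1-\alpha)^n$ gives $m=n$. Put
$$h(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha).$$

Consider the tree obtained from $[0,1]$ by repeated splitting in the exact ratio $\alpha:(1-\alpha)$. Let $Y(u)$ be the number of its intervals longer than $1/u$. The key renewal theorem gives

$$Y(u)\sim u/h(\alpha),\qquad u\to\infty. \tag{20}$$

This is [9, Theorem 5.1(i)] applied to the indicator function of $(1,\infty)$.

**Theorem 4 (on the limiting shares)** Let $\ln\alpha/\ln(1-\alpha)$ be irrational and let the series be solved. Then, for every problem,

$$k_j(t)\sim\frac1{h(\alpha)}\int_D\left(\eta_t+\frac{4(\varphi_j(y)-\varphi_j^*)}{r\mu_j}\right)^{-N}dy. \tag{21}$$

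If all problems are nondegenerate, the share of problem $j$ converges to $w_j/\sum_iw_i$, with $w_j$ from (14).

*Proof.* By Lemma 5, it suffices to show that $M(\eta,c)\sim J(\eta)/(c\,h(\alpha))$ for each $c\in[1/2,2]$. Fix $\varepsilon>0$, then a large $\Lambda$, and then a small $\delta$.

For $S\in T$ put $s_S=\min_Ss$. On each branch, call the first interval $S$ with $|S|\le\Lambda s_S^N$ a *block*. The blocks partition $[0,1]$. Those with $s_S>\delta$ contribute $O(1)$ to the integrals $M$ and $J$.

Consider a block with $s_S\le\delta$. In the rest of the proof, $o(1)$ refers to $\delta\to0$ with $\Lambda$ fixed, uniformly in $S$ and $\eta$. For small $\delta$ the block has a parent $S'$, and $|S'|\le\Lambda s_S^N/\gamma$. By (6), $s=(1+o(1))s_S$ on $S'$. Since $S'$ fails the defining inequality of a block,
$$(1-o(1))\gamma\Lambda\le|S|/s_S^N\le\Lambda .$$

Descendants of $S$ longer than $s_S^N/4$ occur within a number of generations bounded in terms of $\Lambda$. By (8), all splitting ratios inside $S$ are $\alpha+o(1)$. Through these generations, the lengths therefore differ by a factor $1+o(1)$ from those given by exact splitting. Consequently, the total weight in $M$ of $S$ and its descendants lies between two numbers of the form
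$$Y\left((1+o(1))\frac{|S|}{c\,s_S^N}\right).$$
The proper ancestors of $S$ add at most $1/(\gamma|S|)$ to $\Psi_x$ on $S$, and hence at most $1/\gamma$ to its integral over $S$.

By (20), for large $\Lambda$ and small $\delta$ we obtain
$$\left|\int_S\Psi_x(c\,s^N)\,dx-\frac1{c\,h(\alpha)}\int_S\frac{dx}{s^N}\right|\le\varepsilon\int_S\frac{dx}{s^N}.$$
Summing over the blocks, and letting $\eta\to0$ and then $\varepsilon\to0$, proves (21). The last assertion follows from (14). ∎

**Remark 3.** Suppose that all $\varphi_j$ are real analytic near $D$. Then $W_j(u)\sim C_ju^{\lambda_j}|\ln u|^{m_j}$ with $C_j,\lambda_j>0$ and integers $m_j\ge0$ [12, Theorem 7.1]. By (13) and (21), the shares converge under the hypotheses of Theorem 4, even if the minima are degenerate or not isolated. The whole budget goes asymptotically to the problems with the least $\lambda_j$ and, among these, the greatest $m_j$. By Theorem 1(1), this last statement also holds for $\alpha=1/2$.

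**Remark 4.** The modification preserves Lemma 3 and the common accuracy bound of Remark 1. It replaces a periodic factor of mean $1/\ln2$ by $1/h(\alpha)$. For equal values of $\mu_j$, this is an increase of about 3% for $\alpha=0.4$ and 0.03% for $\alpha=0.49$. No rate of convergence in (21) is claimed, and it should be expected to be slow for $\alpha$ near $1/2$.

## 6 Examples

**The size of the oscillation.** For $N=2$ the series defining $F$ can be summed:
$$F(u)=\frac{2+\sqrt2}{\sqrt u}-\frac2u,\qquad1\le u\le2.$$
So $F$ ranges from $\sqrt2\approx1.414$ to $(3+2\sqrt2)/4\approx1.457$. For $N=1$, direct summation gives $F(1)\approx1.340$ and $F(1.2)\approx1.494$. If $\theta_1/\theta_2=1.2$, the ratio $k_1/k_2$ thus exceeds $w_1/w_2$ by more than 11% at arbitrarily late iterations.

**Two parabolas.** Let $N=1$, $r=2$, $\alpha=1/2$, let $p$ be arbitrary, and take
$$f_1(x)=(x-0.1)^2,\qquad f_2(x)=(x-0.3)^2.$$
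We show that the shares diverge.

Here $\mu$ does not decrease. A current interval containing the minimizer $x^*$ is adjacent to a best point, so it is eventually split. Lemma 2 excludes other limit points, and the series is solved.

Let $x^*$ lie in an interval of length $\ell<2\mu$ with midpoint $\bar x$. By (4), a child containing $x^*$ has length $\frac\ell2(1-|\bar x-x^*|/\mu)$. If the interval has depth $n$, every phase therefore lies between $2^n\ell(1-\ell/\mu)$ and $2^n\ell$, where $\mu$ is the current estimate.

- In problem 1 the first split is at $1/4$, after which $\mu\ge1.05$. The interval $[0,1/4]$ shows that the phases lie in $[0.38,0.5]$.
- In problem 2 the first split is at $1/4$. The interval $[1/4,1]$ is split with $\mu=0.65$, at $7/16$, after which $\mu\ge0.8375$. The interval $[1/4,7/16]$ shows that the phases lie in $[0.58,0.75]$.

These ranges are disjoint modulo powers of $2$. If neither minimizer is a trial point, Theorem 2 gives divergence.

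If a minimizer is a trial point, apply the proof of Theorem 1 to its two sides separately. This replaces $F(\theta_ju)$ by the average of two such terms. As in Theorem 2, convergence would force the averages of $\theta^{2\pi\mathrm i/\ln2}$ to agree for the two problems. This is impossible, because disjoint closed arcs of a circle have disjoint convex hulls.

## 7 Conclusions

For smooth problems with interior minimizers, a convergent run of the method of [1] gives each problem a number of trials asymptotically between $J_j$ and $2J_j$. For nondegenerate problems with a single phase, the shares follow the weights $\mu_j^{N/2}/\sqrt{\det\nabla^2\varphi_j(y_j^*)}$, multiplied by shifted copies of one periodic function. Under the standard convergence condition, the shares of nondegenerate problems generically do not converge. Displacing the trial points by an arbitrarily small fixed proportion gives the asymptotic equality (21), in which the curve and the number of processors enter only through the $\mu_j$. Minima on the boundary, nonsmooth minima and rates of convergence are not covered here.
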